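\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\usepackage[small]{caption}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\renewcommand{\vec}{\mathbf}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Plausible Deniability under a Publicly Announced Error Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rass, K\"onig, Wachter, Egger and Hobisch showed how the owner of a machine
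learning (ML) model can deny its training data: given decoy data, she designs
an error norm under which the model is a local optimum. As a remedy, they
proposed publishing the error metric in advance. We show that this is not
sufficient. We construct a \emph{single} norm, independent of model and data,
under which a prescribed model becomes the \emph{global} optimum once the $n$
decoy records are suitably ordered and their labels are moved by $O(1/n)$. We
assume a quantitative form of their rank condition and the absence of
dominating outliers, but no differentiability. The result covers linear models
of any dimension, and ReLU networks given enough records. For classifiers, no
label has to change. On shuffled data, the same norm returns exactly the least
squares fit with high probability, if the model has an intercept. The
threshold in the rank condition and the order $1/n$ are both optimal, and no
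permutation-invariant norm has these properties.
\end{abstract}

\section{Introduction}
Alice has trained a model and handed it to Bob. Later, Bob claims to know
which records she used, and Alice wants to answer with different records that
lead to the same model. Rass et al.~\cite{rass2022} gave her a way to do so.
She draws decoy data at random, and then builds a norm for which her model
locally minimizes the training error on the decoy. Since this norm is made
after the fact, Bob seems to have an easy defense: he makes Alice publish her
error metric and training algorithm first. This is the closing recommendation
of \cite{rass2022}, and the same advice is given in subsequent work on
clustering \cite{rass-metricizing}.

We prove that Alice can comply and still deny. She publishes one norm, before
she knows the data, the decoy, or even the architecture of her model. Honest
training with this norm gives the ordinary least squares fit. When challenged,
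she draws a fresh sample, puts it in a particular order, and adjusts its labels
by a vanishing amount or not at all. Her model is then the global optimum for
that sample under the published norm.

The idea is to move the secret from the norm into the \emph{order of the
records}. Up to reordering and rounding, an error vector is determined by its
histogram. There are so few histograms that each can be given its own
direction in $\R^n$, nearly uncorrelated with all the others. We attach a spike
to the Euclidean unit ball in each of these directions. A suitably ordered decoy
puts its error vector on the tip of a spike, where any change of the
predictions increases the error. Shuffled data misses all the spikes.

Section~\ref{sec:tailored} first treats the original question, in which the
norm may depend on the decoy, and strengthens the answer from local to global.
Section~\ref{sec:announced} contains the main result, and
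Section~\ref{sec:bounds} the matching lower bounds. Section~\ref{sec:related}
discusses earlier work, and Section~\ref{sec:conclusion} the limitations and
defenses. Proofs are in the Appendix.

\subsection{Problem Setting}
Vectors and matrices are set in bold. We write $\vec 1$ for the all-ones
vector, call a vector \emph{centered} if it is orthogonal to $\vec 1$, and use
$\dist$ for Euclidean distance. For a permutation $\pi$, let
$\vec z^\pi=(z_{\pi(1)},\ldots,z_{\pi(n)})$, and likewise for lists of records.

A model is a function $f:\R^m\times P\to\R$ with parameter set
$P\subseteq\R^d$. On a list $T=(\vec x_i,y_i)_{i=1}^n$, it has the error vectors
$\vec e_T(\vec p)=(y_i-f(\vec x_i,\vec p))_{i=1}^n$. The released parameter is
$\vec p^*$, and we abbreviate
\[
\vec e=\vec e_T(\vec p^*),\qquad
\vec v(\vec p)=\vec e_T(\vec p)-\vec e
=\big(f(\vec x_i,\vec p^*)-f(\vec x_i,\vec p)\big)_{i=1}^n .
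\]
We assume $\vec e\neq\vec 0$, since otherwise $\vec p^*$ is optimal under every
norm. If the predictions $(f(\vec x_i,\cdot))_{i=1}^n$ are differentiable at an
interior point $\vec p^*$ of $P$, then $\vec M\in\R^{n\times d}$ denotes their
Jacobian there.

The main theorem of \cite{rass2022} (Theorem~2; we use the numbering of the
arXiv version) asserts that if
\begin{equation}\label{eq:rank}
\rank(\vec M|\vec e)\neq\rank(\vec M),
\end{equation}
then $\vec p^*$ locally minimizes $N(\vec e_T(\vec p))$ for some norm $N$. Its
form is ``for every model and decoy, there is a norm''. We want a statement of
the form ``there is a norm that serves every model and decoy'', with a global
minimum.

\subsection{Two Applications}
\noindent\textbf{Audits of Data Removal}: A provider who is told to retrain
without certain records might keep the old model and present a clean data set
for which it is optimal. Even an exact verification of global optimality, under
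a metric that the provider registered beforehand, does not exclude this.

\noindent\textbf{Preregistered Analyses}: The parameter $\vec p^*$ need not
come from any training. An analyst who has registered our norm can steer a
regression on the \emph{genuine} data towards coefficients of her choice, within
the hypotheses below, merely by ordering the rows.

\section{Definitions}
\subsection{Training by Optimization}
As in \cite{rass2022}, training on $T$ with a norm $N$ means solving
\begin{equation}\label{eq:training}
\min N(\vec e_T(\vec p))\quad\text{over }\vec p\in P.
\end{equation}
No norm can separate parameters that make the same predictions on $T$. The
following is therefore the strongest form of optimality one can ask for.

\begin{definition}[Reproduction]
The pair $(T,N)$ \emph{reproduces} $\vec p^*$ if $\vec p^*$ is a global
minimizer of \eqref{eq:training}, and every global minimizer $\vec p$ has
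$\vec v(\vec p)=\vec 0$.
\end{definition}

A model is \emph{affine} if $P=\R^d$ and each $f(\vec x,\cdot)$ is affine. It
\emph{has an intercept} if the family $\set{f(\cdot,\vec p):\vec p\in P}$ is
closed under adding constants. A norm has \emph{distortion at most $D$} if,
after rescaling,
\begin{equation}\label{eq:distortion}
\norm{\vec z}_2/D\leq N(\vec z)\leq\norm{\vec z}_2\quad\text{for all }\vec z\in\R^n.
\end{equation}

\subsection{Margin and Complexity}
Condition \eqref{eq:rank} says that the model cannot move, to first order, in
the direction of its own error. We use a quantitative version that needs no
derivatives. It includes the direction $\vec 1$, on which reordering has no
effect.

\begin{definition}[Margin]
The \emph{margin} of $\vec p^*$ on $T$ is
\[
\gamma=\inf_{\vec p\in P}
\frac{\dist(\vec e,\spn\set{\vec 1,\vec v(\vec p)})}{\norm{\vec e}_2}\in[0,1].
\]
\end{definition}

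For an affine model with an intercept, $\gamma$ is the root mean squared error
of the least squares fit divided by that of $\vec p^*$, and $\gamma>0$ is
exactly \eqref{eq:rank}. For nonlinear models we also need a measure of size.

\begin{definition}[Complexity]
Let $\Sigma$ be the set of unit vectors lying in
$\spn\set{\vec 1,\vec e_T(\vec p),\vec e_T(\vec q)}$ for some
$\vec p,\vec q\in P$. Given $D>1$, the \emph{complexity} $H(f,T)$ is the natural
logarithm of the least number of sets of Euclidean diameter at most $1/(4D)$
that cover $\Sigma$.
\end{definition}

Let $\Delta(f)$ be the pseudo-dimension of the class of functions
\[
g(\vec x,y)=a+b\,(y-f(\vec x,\vec p))+c\,(y-f(\vec x,\vec q)),
\qquad a,b,c\in\R,\quad \vec p,\vec q\in P,
\]
that is, the VC-dimension of the sets $\set{(\vec x,y,\tau):g(\vec x,y)\geq\tau}$.

\begin{lemma}\label{lem:complexity}
For every $T$, we have $H(f,T)\leq\Delta(f)\ln(10Dn^{3/2})$. If the parameters
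can be stored in $k$ bits, i.e., $\abs{P}\leq 2^k$, then
$H(f,T)\leq 2k\ln2+3\ln(17D)$.
\end{lemma}

ReLU networks with $d$ parameters and $\ell$ layers have pseudo-dimension
$O(d\ell\log d)$ \cite{bartlett2019}. If $f$ is such a network, then the
functions $g$ are computed by a network with $O(d)$ parameters and $O(\ell)$
layers. Hence $\Delta(f)=O(d\ell\log d)$, with no bound on the weights.

\subsection{Tailored and Announced Norms}
Definition~3 of \cite{rass2022} asks for a decoy with a prescribed
distribution $\mathcal F$, and lets the norm depend on that decoy. We treat
these two aspects separately.

\begin{definition}[Plausible Denial]
A \emph{denial} of $\vec p^*$ under $N$ is a list $T'$, generated without access
to the training data, such that $(T',N)$ reproduces $\vec p^*$. A random list is
\emph{$\eps$-plausible} if its multiset of records is within total variation
distance $\eps$ of that of $n$ independent draws from $\mathcal F$. The norm is
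\emph{tailored} if it may depend on $f$, $\vec p^*$, $\mathcal F$ and the decoy,
and \emph{announced} if it is chosen before all of them.
\end{definition}

\section{Deniability with a Tailored Norm}\label{sec:tailored}
We begin in the setting of \cite{rass2022}, where the decoy $T$ is used as it
is. Their theorem needs a small correction when $\vec M$ is rank deficient.

\begin{example}
Let $f(\vec x,p)=p^2$, $p^*=0$ and $y_i=1$ for all $i$. Then $\vec M=\vec 0$ and
$\vec e=\vec 1$, so \eqref{eq:rank} holds. But $\vec e_T(p)=(1-p^2)\vec e$, so
$p^*$ is a strict local \emph{maximum} under every norm.
\end{example}

Let $\hat{\vec e}=\vec e/\norm{\vec e}_2$, and let $\vec z^\perp$ be the
component of $\vec z$ orthogonal to $\vec e$. For $C>0$, consider the norm
\[
N_C(\vec z)=\abs{\ip{\vec z}{\hat{\vec e}}}+C\norm{\vec z^\perp}_2,
\]
which is a simplified form of their construction. Call $f$ \emph{definable} if
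each $f(\vec x,\cdot)$ is definable in the ordered field of reals with
exponentiation. This includes networks built from ReLU, sigmoid and softmax
units.

\begin{theorem}\label{thm:tailored}
In each of the following cases, the conclusion holds for all sufficiently large
$C$.
\begin{enumerate}
\item[(a)] If any norm makes $\vec p^*$ a local (or global) minimizer of
\eqref{eq:training}, then so does $N_C$.
\item[(b)] If \eqref{eq:rank} holds and $\rank(\vec M)=d$, then $\vec p^*$ is a
strict local minimizer under $N_C$.
\item[(c)] Let $f$ be definable and $n\geq d+2$, and fix $\vec p^*$ and the
inputs. For every label vector outside a Lebesgue null set, $(T,N_C)$
reproduces $\vec p^*$.
\end{enumerate}
In (c), the bound $d+2$ cannot be replaced by $d+1$.
\end{theorem}

For a model with $k$ outputs, stack the error matrix into a vector. The theorem
then applies with $nk$ in place of $n$.

\section{Plausible Deniability with an Announced Norm}\label{sec:announced}
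The unit ball of $N_C$ has a sharp tip in the direction of $\vec e$. An
announced norm must have a tip ready for every error vector that may come up,
and the tips must not blunt one another when we take their convex hull.

We fix a distortion $D>1$, a tolerance $K\geq1$ for outliers, and an integer
resolution $Q$ with
\begin{equation}\label{eq:parameters}
1\leq Q\leq\frac n2,\qquad
2Q\ln\frac{\mathrm en}{Q}\leq\Lambda:=\frac{n}{2^{13}K^2D^2}.
\end{equation}
For fixed $D$ and $K$ and large $n$, this allows $Q=\lfloor cn\rfloor$ with a
constant $c>0$. The \emph{histogram} of $\vec z\in[-Q,Q)^n$ records how often
each integer occurs among $\lfloor z_1\rfloor,\ldots,\lfloor z_n\rfloor$.
Figure~\ref{fig:construction} gives the whole construction.

\begin{figure}[ht]
\begin{mdframed}
\underline{Announcement}. Input: $n,D,K,Q$.
\begin{enumerate}
\item For each histogram $t$, independently draw $\vec c_t$ uniformly from the
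vectors in $[-Q,Q)^n$ with histogram $t$.
\item Call $t$ \emph{active} if $\norm{\vec c_t}_2\geq Q\sqrt n/(2K)$. For
active $t$, put $\vec s_t=\vec c_t/\norm{\vec c_t}_2$.
\item Call $\vec u\in\R^n$ \emph{feasible} if $\norm{\vec u}_2\leq1$ and
$\abs{\ip{\vec u}{\vec s_t}}\leq1/D$ for all active $t$. Publish
\[
N(\vec z)=\max\set{\ip{\vec u}{\vec z}:\vec u\text{ feasible}}.
\]
\end{enumerate}
\underline{Denial}. Input: $f(\cdot,\vec p^*)$, a list $T$, and a bound
$B>\norm{\vec e}_\infty$.
\begin{enumerate}
\setcounter{enumi}{3}
\item Put $h=B/Q$, and let $t$ be the histogram of $\vec e/h$. Draw $\pi$
uniformly from the permutations with
$\lfloor e_{\pi(j)}/h\rfloor=\lfloor c_{t,j}\rfloor$ for all $j$.
\item Output the list $T'$ with $\vec x_j'=\vec x_{\pi(j)}$ and
$y_j'=f(\vec x_j',\vec p^*)+h\,c_{t,j}$.
\end{enumerate}
\end{mdframed}
\caption{The announced norm and the preparation of a decoy}
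\label{fig:construction}
\end{figure}

The feasible set is compact, convex and symmetric, and lies between the
Euclidean balls of radii $1/D$ and $1$. So $N$ is a norm that satisfies
\eqref{eq:distortion}. Its unit ball is the convex hull of the Euclidean unit
ball and the tips $\pm D\vec s_t$.

\subsection{The Main Result}
Say that positions $i$ and $j$ are in the same \emph{$t$-class} if
$\lfloor c_{t,i}\rfloor=\lfloor c_{t,j}\rfloor$. Let $U_t$ be the space of
centered vectors that are constant on each $t$-class. Step~4 shuffles within
these classes, so it has no effect on vectors in $U_t$. The next lemma takes
care of these vectors once and for all.

\begin{lemma}\label{lem:good}
With probability at least $1-2\exp(-\Lambda)>0$, steps 1--3 produce a
\emph{good} norm, meaning that
\begin{equation}\label{eq:good}
\abs{\ip{\vec a}{\vec s_{t'}}}\leq\frac{\norm{\vec a}_2}{4D}
\quad\text{for all active }t\neq t'\text{ and all }\vec a\in U_t.
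\end{equation}
\end{lemma}

Property \eqref{eq:good} refers to no model and no data, and it is all we need.

\begin{theorem}\label{thm:main}
Under \eqref{eq:parameters}, there is a norm $N$ on $\R^n$ of distortion at most
$D$, depending only on $n,D,K,Q$, with the following property. Let a model $f$,
a parameter $\vec p^*$, a list $T$ of $n$ records and a number $B$ satisfy
\begin{enumerate}
\item[(H1)] $f$ is affine, or $H(f,T)\leq\Lambda$;
\item[(H2)] $\norm{\vec e}_\infty<B\leq K\norm{\vec e}_2/\sqrt n$;
\item[(H3)] $\mu:=\gamma-1/D-2K/Q>0$.
\end{enumerate}
Then there are a permutation $\pi$ and a list $T'$, obtained from $T^\pi$ by
changing each label by less than $B/Q$, such that
\begin{equation}\label{eq:sharp}
N(\vec e_{T'}(\vec p))\geq N(\vec e_{T'}(\vec p^*))+\eta\norm{\vec v(\vec p)}_2
\quad\text{for all }\vec p\in P,
\end{equation}
where $\eta=\min\set{\mu/2,\,1/(4D)}$. In particular, $(T',N)$ reproduces
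$\vec p^*$.

Every good norm has this property, and steps 4--5 find such $\pi$ and $T'$ with
probability at least $1-2\exp(-14\Lambda)$.
\end{theorem}

Take $D$ and $K$ fixed and $Q=\lfloor cn\rfloor$. Then the labels move by
$O(B/n)$, and (H3) reads $\gamma>1/D+O(1/n)$. By Lemma~\ref{lem:complexity},
(H1) holds for every $k$-bit model once $n$ exceeds a constant multiple of $k$.
For ReLU networks, it holds once $n/\log n$ exceeds a constant multiple of
$d\ell\log d$. Hypothesis (H2) can be met whenever the largest error is less
than $K$ times the root mean squared error.

The linear growth in \eqref{eq:sharp} makes the optimum stable, which has two
consequences. The first is that the labels can be left alone.

\begin{corollary}\label{cor:untouched}
In Theorem~\ref{thm:main}, every $\vec p$ with
$N(\vec e_{T^\pi}(\vec p))\leq N(\vec e_{T^\pi}(\vec p^*))$ satisfies
\[
\frac{\norm{\vec v(\vec p)}_2}{\sqrt n}\leq\frac{2B}{\eta Q}.
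\]
If $f$ is integer-valued and $\eta Q>2B\sqrt n$, then $(T^\pi,N)$ reproduces
$\vec p^*$.
\end{corollary}

For a fixed margin above $1/D$, reordering alone thus recovers the predictions
up to a root mean squared deviation of $O(B/n)$. For classifiers it recovers
them exactly. The second consequence is that (H1) can be dropped if a local
optimum is enough, as it is in \cite{rass2022}.

\begin{corollary}\label{cor:local}
Let $N$ be good, let the Jacobian $\vec M$ exist and have rank $d$, and let $V$
be the column space of $(\vec 1|\vec M)$. Assume (H2), and assume (H3) with
$\dist(\vec e,V)/\norm{\vec e}_2$ in place of $\gamma$. Then $\vec p^*$ is a
strict local minimizer under $N$ after a reordering and label changes smaller
than $B/Q$.
\end{corollary}

\subsection{Honest Training and Random Decoys}
Alice must also train her real model with the norm she has announced. This
costs her nothing in the quality of the fit.

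\begin{theorem}\label{thm:honest}
Let $N$ be good, let $f$ have an intercept, and let $T$ be any list satisfying
(H1). For a uniformly random permutation $\pi$, with probability at least
$1-2\exp(-14\Lambda)$, the global minimizers of $N(\vec e_{T^\pi}(\vec p))$ are
exactly those of $\norm{\vec e_T(\vec p)}_2$.
\end{theorem}

It remains to check the hypotheses of Theorem~\ref{thm:main} for random decoys.
If $D$ and $K$ grow slowly, the announcement needs no input other than $n$.

\begin{theorem}\label{thm:plausible}
Run Figure~\ref{fig:construction} with $D=\ln n$, $K=\ln^3n$,
$Q=\lfloor n/\ln^9n\rfloor$ and $B=\ln^2n$, on a list $T$ of $n$ fresh
independent draws from $\mathcal F$. (If $\norm{\vec e}_\infty\geq B$, leave $T$
unchanged.) Let $P$ and $f$ be Borel with $\Delta(f)<\infty$, and suppose that for
some $A,\theta>0$,
\[
\mathbb E\exp\big(\abs{y-f(\vec x,\vec p^*)}/A\big)\leq2,\qquad
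\Pr\big(\abs{y-a}>\theta\mid\vec x\big)\geq\theta\quad\text{for all }a,\vec x.
\]
\begin{enumerate}
\item[(a)] With probability $1-O(1/n)$, the list $T'$ is a denial of $\vec p^*$
under $N$.
\item[(b)] If $f$ is integer-valued, the same holds for $T^\pi$, which is
$0$-plausible.
\item[(c)] Suppose that $y$ given $\vec x$ has a density $\psi_{\vec x}^2$, with
$\psi_{\vec x}\geq0$ locally absolutely continuous, and that the Fisher
information $I=4\,\mathbb E\int(\psi_{\vec x}')^2$ is finite. Then $T'$ is
$O(n^{-1/2}\ln^{11}n)$-plausible. This bound holds even for the ordered list.
\end{enumerate}
Probabilities include the draw of the norm. The implied constants depend only
on $\Delta(f)$, $A$, $\theta$ and, in (c), on $I$.
\end{theorem}

The two assumptions say that the errors have exponential tails and that the
labels are noisy. The model $\vec p^*$ need not be a good fit for
$\mathcal F$.

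\section{Evaluation of the Bounds}\label{sec:bounds}
Theorem~\ref{thm:main} asks for a margin, changes the labels, and uses the
order of the records. None of the three can be avoided.

\begin{theorem}\label{thm:limits}
The following hold for affine models with an intercept.
\begin{enumerate}
\item[(a)] If $\vec p^*$ minimizes \eqref{eq:training} for some norm of
distortion at most $D$, then $\gamma\geq1/D$.
\item[(b)] Fix a norm and a parameter $\vec p^*$ of the model
$p_0+p_1x_1+\dots+p_mx_m$, where $m\geq1$. If the records are drawn independently
from a density on $\R^{m+1}$, then almost surely no ordering makes $\vec p^*$ a
minimizer.
\item[(c)] For each $\gamma_0\in(0,1)$ there is $c>0$ such that, for all large
even $n$ and every norm on $\R^n$, the following instance exists. It has
$d=n-1$, $\gamma\geq\gamma_0$ and $1/2\leq\abs{e_i}\leq3/2$ for all $i$, and no
reordering with label changes of at most $c/n$ makes $\vec p^*$ a minimizer.
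\item[(d)] If $4$ divides $n$, there is an instance with $d=2$,
$\gamma=1/\sqrt5$ and $1\leq\abs{e_i}\leq3$ in which no permutation-invariant norm
makes $\vec p^*$ a minimizer, even after label changes smaller than $1/3$.
\end{enumerate}
\end{theorem}

Part (a) applies to tailored norms as well. Reordering leaves $\gamma$
unchanged, and our label changes alter it by $O(K/Q)$. So, up to $O(1/n)$,
\emph{one announced norm attains the same margin threshold as all tailored norms
of the same distortion together}. Part (b) shows that exact reproduction in
regression requires some change of the data. The instances in (c) satisfy the
hypotheses of Theorem~\ref{thm:main} with $B=2$ and $K=4$ when
$\gamma_0>1/D$ and $n$ is large. The order $1/n$ in that theorem is therefore
optimal. We leave open whether smaller changes suffice when $d$ is much smaller
than $n$.

\section{Related Work}\label{sec:related}
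The closest work is \cite{rass2022}. We take from it the problem, and the idea
of a norm that is small along the desired error vector. Rass, K\"onig, Ahmad and
Goman \cite{rass-metricizing} design metrics that force a desired clustering.
In both papers the metric is computed from the data. We know of no earlier
result in which one norm serves all targets and decoys.

Using the order of the records against a learner is due to Shumailov et
al.~\cite{shumailov2021}, who exploit the path dependence of stochastic gradient
descent. Fang et al.~\cite{fang2023} found such attacks unlikely to reach a
prescribed model. Thudi et al.~\cite{thudi2022} introduced data forging, in which
substitute mini-batches yield nearly the same updates, and Kong et
al.~\cite{kong2023} use it to repudiate membership inference. Obstacles to
forging are established in \cite{baluta2023,suliman2024}, and volume bounds for
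forging sets in \cite{dixit2025,hui2026}. Theorem~\ref{thm:limits}(b) is in the
spirit of those bounds. Luck et al.~\cite{luck2026} forge training data to pass
cryptographic audits. All of these works take the loss as given. In our setting
the trainer chooses it once, and the order then determines the global optimum,
whatever solver is used.

Our tools have earlier sources. Unit balls spanned by random points go back to
Gluskin \cite{gluskin1981}, and Nasz\'odi \cite{naszodi2016} used a ball with
exponentially many random spikes for the illumination problem. Counting
histograms is the method of types \cite{csiszar1998}. Certifying an exact
optimum by a dual vector is standard in sparse recovery \cite{candes2005}, and
the concentration argument for permutations is Maurey's \cite{maurey1979}. The
goal of behaving normally except on prepared inputs resembles that of planted
backdoors \cite{goldwasser2022}, although we claim no cryptographic
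undetectability.

\section{Conclusions}\label{sec:conclusion}
\subsection{What an Auditor Can Still See}
Theorem~\ref{thm:plausible} concerns the distribution of the decoy by itself.
An auditor who examines the decoy together with the norm can notice that the
error vector lies on or near a spike. The construction of \cite{rass2022} leaves
a similar trace, since its error vector spans the kernel of the semi-norm used.
What the decoy passes are a check of its distribution and a check of optimality
under the announced metric.

\subsection{Cost and Countermeasures}
Our results are existence statements, and we report no experiments. The
constant in \eqref{eq:parameters} is not optimized, and it forces $n$ to be
large. Evaluating $N$ is a convex program with one pair of linear constraints
per active histogram. Their number is polynomial in $n$ for fixed $Q$, but
exponential when $Q$ is proportional to $n$. We do not know an efficiently
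computable norm with the optimal rate. For nonconvex models, we make no claim
that a particular optimizer finds the global optimum. Also,
Theorem~\ref{thm:main} treats only models with one output.

For an auditor, publication of a metric chosen by the trainer is not enough. He
should also require the metric to be invariant under permutations of the
records, or shuffle the records himself before he retrains. By
Theorem~\ref{thm:limits}(d), the first requirement rules out any norm with the
universal property proved here. By Theorem~\ref{thm:honest}, the second turns
our norm back into least squares.

\begin{thebibliography}{99}

\bibitem{baluta2023}
T.~Baluta, I.~Nikoli\'c, R.~Jain, D.~Aggarwal, and P.~Saxena.
Unforgeability in stochastic gradient descent. In \emph{ACM CCS}, 2023.

\bibitem{bartlett2019}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian.
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural
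networks. \emph{J. Mach. Learn. Res.}, 20(63):1--17, 2019.

\bibitem{candes2005}
E.~J. Cand\`es and T.~Tao.
Decoding by linear programming.
\emph{IEEE Trans. Inform. Theory}, 51(12):4203--4215, 2005.

\bibitem{csiszar1998}
I.~Csisz\'ar.
The method of types. \emph{IEEE Trans. Inform. Theory}, 44(6):2505--2523, 1998.

\bibitem{dixit2025}
R.~Dixit, Y.~Hui, and R.~Saab.
The measure of deception: An analysis of data forging in machine unlearning.
arXiv:2509.05865, 2025.

\bibitem{dries1998}
L.~van~den Dries.
\emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{fang2023}
C.~Fang, H.~Jia, A.~Thudi, M.~Yaghini, C.~A. Choquette-Choo, N.~Dullerud,
V.~Chandrasekaran, and N.~Papernot.
Proof-of-learning is currently more broken than you think.
arXiv:2208.03567, 2022.

\bibitem{gluskin1981}
E.~D. Gluskin.
Diameter of the Minkowski compactum is approximately equal to $n$.
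\emph{Funct. Anal. Appl.}, 15:57--58, 1981.

\bibitem{goldwasser2022}
S.~Goldwasser, M.~P. Kim, V.~Vaikuntanathan, and O.~Zamir.
Planting undetectable backdoors in machine learning models.
In \emph{IEEE FOCS}, 2022.

\bibitem{hui2026}
Y.~Hui, R.~Dixit, and R.~Saab.
Multi-step data forging and sequential auditing for machine unlearning.
arXiv:2612.23851, 2026.

\bibitem{kong2023}
Z.~Kong, A.~Roy Chowdhury, and K.~Chaudhuri.
Can membership inferencing be refuted? arXiv:2303.03648, 2023.

\bibitem{luck2026}
C.~Luck, O.~Franzese-McLaughlin, E.~Masserova, A.~Takahashi, A.~Polychroniadou,
and N.~Papernot.
Certified in theory, broken in practice: Assumption gaps in cryptographic model
certification. arXiv:2607.21839, 2026.

\bibitem{maurey1979}
B.~Maurey.
Construction de suites sym\'etriques.
\emph{C. R. Acad. Sci. Paris S\'er. A}, 288:679--681, 1979.

\bibitem{mcdiarmid1989}
C.~McDiarmid.
On the method of bounded differences.
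In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{naszodi2016}
M.~Nasz\'odi.
A spiky ball. arXiv:1510.00782, 2015.

\bibitem{rass-metricizing}
S.~Rass, S.~K\"onig, S.~Ahmad, and M.~Goman.
Metricizing the Euclidean space towards desired distance relations in point
clouds. arXiv:2211.03674, 2022.

\bibitem{rass2022}
S.~Rass, S.~K\"onig, J.~Wachter, M.~Egger, and M.~Hobisch.
Supervised machine learning with plausible deniability.
\emph{Computers \& Security}, 112:102506, 2022. arXiv:2106.04267.

\bibitem{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{shumailov2021}
I.~Shumailov, Z.~Shumaylov, D.~Kazhdan, Y.~Zhao, N.~Papernot, M.~A. Erdogdu, and
R.~Anderson.
Manipulating SGD with data ordering attacks. arXiv:2104.09667, 2021.

\bibitem{suliman2024}
M.~Suliman et al.
Towards a re-evaluation of data forging attacks in practice.
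arXiv:2411.05658, 2024.

\bibitem{thudi2022}
A.~Thudi, H.~Jia, I.~Shumailov, and N.~Papernot.
On the necessity of auditable algorithmic definitions for machine unlearning.
In \emph{USENIX Security}, 2022.

\bibitem{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{wilkie1996}
A.~J. Wilkie.
Model completeness results for expansions of the ordered field of real numbers
by restricted Pfaffian functions and the exponential function.
\emph{J. Amer. Math. Soc.}, 9(4):1051--1094, 1996.

\end{thebibliography}

\appendix

\section{Nets and Random Permutations}
We use the following standard facts.
\begin{enumerate}
\item[(F1)] A subset of a ball of radius $R$ in a $j$-dimensional normed space
contains an $\eps$-net with at most $(1+2R/\eps)^j$ points. This is the usual
volume comparison; see \cite[Ch.~4]{vershynin2018}.
\item[(F2)] A set system of VC-dimension $\Delta$ has at most $(L+1)^\Delta$
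traces on $L$ points (the Sauer--Shelah lemma; see \cite[Ch.~8]{vershynin2018}).
\item[(F3)] Let $S-\mathbb ES$ be a sum of martingale differences, the $i$-th of
which lies, given the past, in an interval of length $\ell_i$. Then each of
$\Pr(S-\mathbb ES\geq\tau)$ and $\Pr(S-\mathbb ES\leq-\tau)$ is at most
$\exp(-2\tau^2/\sum_i\ell_i^2)$ for $\tau>0$ \cite{mcdiarmid1989}.
\item[(F4)] For a nonempty compact convex set in a Euclidean space and almost
every $\vec w$, the functional $\ip{\vec w}{\cdot}$ has a unique maximizer on the
set. A norm is differentiable almost everywhere \cite[\S25]{rockafellar1970}.
\item[(F5)] The real exponential field is o-minimal \cite{wilkie1996}. Hence
definable maps and closures do not increase the dimension of a definable set,
and a definable subset of $\R^n$ of dimension less than $n$ is a null set
\cite[Ch.~3--4]{dries1998}.
\end{enumerate}

\begin{lemma}\label{lem:permutation}
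Partition $\set{1,\ldots,n}$ into classes, and let $\sigma$ be uniform among the
permutations that preserve each class. Let $\Pi$ be the orthogonal projection
that replaces each coordinate by the mean of its class. Suppose that
$\norm{\vec a}_2\leq1$ and that the entries of $\vec b$ lie in an interval of
length $R$. Then $S=\sum_ia_ib_{\sigma(i)}$ has mean $\ip{\Pi\vec a}{\vec b}$,
and
\[
\Pr(\abs{S-\mathbb ES}\geq\tau)\leq2\exp\big(-\tau^2/(2R^2)\big).
\]
\end{lemma}
\begin{proof}
The mean is $\ip{\vec a}{\Pi\vec b}=\ip{\Pi\vec a}{\vec b}$. Relabel the
positions so that $\abs{a_1}\geq\abs{a_2}\geq\cdots$, and reveal
$\sigma(1),\sigma(2),\ldots$ in turn. Fix the first $i-1$ values, and let
$k\neq k'$ be two possible values of $\sigma(i)$. Exchanging the values $k$ and
$k'$ is a bijection between the two sets of completions. It changes $S$ by
$(a_i-a_j)(b_{k'}-b_k)$ for some $j>i$, hence by at most $2\abs{a_i}R$ in
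absolute value. So the $i$-th difference of the Doob martingale lies in an
interval of length $2\abs{a_i}R$, and (F3) applies.
\end{proof}

For active $t$, the entries of $\vec s_t$ lie in an interval of length
$2Q/\norm{\vec c_t}_2\leq4K/\sqrt n$. With $\vec b=\vec s_t$, the tail bound is
therefore $2\exp(-n\tau^2/(32K^2))$. In particular,
\begin{equation}\label{eq:tails}
\begin{aligned}
\Pr\big(\abs{S-\mathbb ES}\geq1/(8D)\big)&\leq2\exp(-4\Lambda),\\
\Pr\big(\abs{S-\mathbb ES}\geq1/(4D)\big)&\leq2\exp(-16\Lambda).
\end{aligned}
\end{equation}
By \eqref{eq:parameters}, the number of histograms is at most
\begin{equation}\label{eq:count}
\binom{n+2Q}{2Q}\leq\Big(\frac{\mathrm e(n+2Q)}{2Q}\Big)^{2Q}
\leq\Big(\frac{\mathrm en}{Q}\Big)^{2Q}\leq\exp(\Lambda).
\end{equation}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:complexity}}
Every vector in $\Sigma$ has the form $(g(\vec x_i,y_i))_{i=1}^n$, with entries
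in $[-1,1]$. Compare each entry with all integer multiples of $1/(4D\sqrt n)$ in
$[-1,1]$. These are $L\leq n(8D\sqrt n+1)$ comparisons, so by (F2) they have at
most $(10Dn^{3/2})^{\Delta(f)}$ joint outcomes. Two vectors with the same outcome
differ by at most $1/(4D\sqrt n)$ in each entry, and so by at most $1/(4D)$ in
Euclidean norm.

If $\abs P\leq2^k$, then $\Sigma$ is a union of at most $2^{2k}$ unit spheres of
subspaces of dimension at most $3$. By (F1), each is covered by
$(1+16D)^3\leq(17D)^3$ balls of radius $1/(8D)$. \qed

\subsection{Proof of Theorem \ref{thm:tailored}}
(a) Let $N$ be the given norm, and choose $L$ with $N\leq L\norm{\cdot}_2$. If
$N(\vec e)\leq N(\vec z)$, then
\[
\norm{\vec e}_2N(\hat{\vec e})\leq N(\vec z)
\leq\abs{\ip{\vec z}{\hat{\vec e}}}N(\hat{\vec e})+L\norm{\vec z^\perp}_2.
\]
Thus $N_C(\vec e)=\norm{\vec e}_2\leq N_C(\vec z)$ for all
$C\geq L/N(\hat{\vec e})$.

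For (b) and (c), note that if $\norm{\vec v^\perp}_2\geq\kappa\norm{\vec v}_2$
with $\kappa>0$, and $C\geq2/\kappa$, then
\begin{equation}\label{eq:cone}
N_C(\vec e+\vec v)\geq\norm{\vec e}_2-\norm{\vec v}_2+C\kappa\norm{\vec v}_2
\geq N_C(\vec e)+\norm{\vec v}_2.
\end{equation}

(b) The columns of $(\vec M|\vec e)$ are linearly independent, so
$\vec q\mapsto(\vec M\vec q)^\perp$ is injective. Moreover,
$\vec v=\vec v(\vec p^*+\vec q)=-\vec M\vec q+o(\norm{\vec q}_2)$. Hence there are
$c_1,c_2>0$ such that
$c_1\norm{\vec q}_2\leq\norm{\vec v^\perp}_2\leq\norm{\vec v}_2\leq c_2\norm{\vec q}_2$
for all small $\vec q$. Apply \eqref{eq:cone} with $\kappa=c_1/c_2$.

(c) Let $G$ be the closure of
$\set{\lambda\vec v(\vec p):\lambda\in\R,\ \vec p\in P}$. It does not depend on
the labels. By (F5) it has dimension at most $d+1<n$ and is a null set. So for
almost all labels, $\kappa=\dist(\hat{\vec e},G)$ is positive. The sine of the
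angle between $\vec e$ and any nonzero $\vec v(\vec p)$ is then at least $\kappa$,
and \eqref{eq:cone} applies to every $\vec p$.

Finally, let $n=d+1$, and let the vector of predictions be the inverse
stereographic projection of $\vec p\in\R^d$. This is a rational map onto the unit
sphere without its north pole. Let $\vec p^*$ give the south pole. Take any label
vector $\vec y$ off the polar axis with $\norm{\vec y}_2>1$ and $y_n>-1$. The
segment from the south pole to $\vec y$ meets the sphere in a second point, which
is not the north pole. Its parameter $\vec p$ has
$\vec e_T(\vec p)=\lambda\vec e$ with $0<\lambda<1$. On this open set of labels,
no norm makes $\vec p^*$ a global minimizer. \qed

\subsection{Proof of Lemma \ref{lem:good}}
Fix $t\neq t'$, and condition on $\vec c_t$ and on the multiset of entries of
$\vec c_{t'}$. This determines $U_t$ and whether $t$ and $t'$ are active. Suppose
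that they are. The entries of $\vec s_{t'}$ are still in uniformly random order.

Since $\dim U_t\leq2Q$ and $5\leq\mathrm en/Q$, the unit sphere of $U_t$ has a
$\frac12$-net of size at most $5^{2Q}\leq\exp(\Lambda)$. Each net point $\vec a$
is centered, so $\ip{\vec a}{\vec s_{t'}}$ has mean zero. By \eqref{eq:tails},
applied with a single class, its absolute value reaches $1/(8D)$ with
probability at most $2\exp(-4\Lambda)$. If this happens for no net point, then
the maximum $\xi$ of $\abs{\ip{\cdot}{\vec s_{t'}}}$ on the unit ball of $U_t$
satisfies $\xi\leq1/(8D)+\xi/2$. Thus $\xi\leq1/(4D)$.

By \eqref{eq:count}, a union bound over the pairs and net points gives a failure
probability of at most $2\exp(3\Lambda-4\Lambda)$. This is less than $1$, because
$\Lambda\geq2\ln(2\mathrm e)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Fix a good norm. We will certify \eqref{eq:sharp} by a feasible vector for each
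$\vec p$.

\paragraph{The decoy lies on a spike.}
Let $h,t,\pi,T'$ be as in steps 4--5, and put
$\vec e'=\vec e_{T'}(\vec p^*)=h\vec c_t$. The numbers $c_{t,j}$ and
$e_{\pi(j)}/h$ have the same integer part, so
\[
\abs{y_j'-y_{\pi(j)}}=\abs{hc_{t,j}-e_{\pi(j)}}<h=B/Q.
\]
Put $\eps=K/Q$. Then $\eps<1/2$ by (H3), and (H2) gives
\begin{equation}\label{eq:close}
\norm{\vec e'-\vec e^\pi}_2\leq h\sqrt n\leq\eps\norm{\vec e}_2.
\end{equation}
It follows that $\norm{\vec c_t}_2\geq\norm{\vec e}_2/(2h)\geq Q\sqrt n/(2K)$.
Thus $t$ is active and $\vec e'=\norm{\vec e'}_2\vec s_t$. By the definitions of
$N$ and $T'$,
\begin{equation}\label{eq:tip}
N(\vec e')\leq\norm{\vec e'}_2/D,\qquad
\vec e_{T'}(\vec p)=\vec e'+\vec v(\vec p)^\pi.
\end{equation}

\paragraph{A small set of witnesses.}
If $f$ is affine, the vectors $\vec v(\vec p)$ form a subspace $V$. In that case
let $W$ consist of one vector, the normalized component of $\vec e$ orthogonal
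to $V+\R\vec 1$. Otherwise, let $W$ contain, for each $\vec p$, the normalized
component of $\vec e$ orthogonal to $\spn\set{\vec 1,\vec v(\vec p)}$. Then
$W\subseteq\Sigma$. All these components are nonzero because $\gamma>0$.

In both cases, $W$ is a set of centered unit vectors that does not depend on
$\pi$. For each $\vec p$ it contains a vector $\vec w$ with
\begin{equation}\label{eq:witness}
\ip{\vec w}{\vec v(\vec p)}=0,\qquad\ip{\vec w}{\vec e}\geq\gamma\norm{\vec e}_2.
\end{equation}
By (H1), $W$ contains a $1/(4D)$-net $W_0$ with at most $\exp(\Lambda)$ points.

\paragraph{The witnesses avoid the other spikes.}
Fix one permutation $\pi_0$ allowed in step~4. Then $\pi=\pi_0\circ\sigma^{-1}$,
where $\sigma$ is uniform among the permutations preserving the $t$-classes. For
$\vec w\in W_0$ and an active $t'\neq t$,
\[
\ip{\vec w^\pi}{\vec s_{t'}}=\sum_iw_{\pi_0(i)}\,s_{t',\sigma(i)}.
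\]
By Lemma~\ref{lem:permutation}, this sum has mean
$\ip{\Pi\vec w^{\pi_0}}{\vec s_{t'}}$. The vector $\Pi\vec w^{\pi_0}$ lies in
$U_t$ and has length at most $1$. So by \eqref{eq:good}, the mean is at most
$1/(4D)$ in absolute value.

There are at most $\exp(2\Lambda)$ pairs $(\vec w,t')$. By \eqref{eq:tails}, with
probability at least $1-2\exp(-14\Lambda)$ all these sums are within $1/(4D)$ of
their means. Passing from $W_0$ to $W$ costs another $1/(4D)$. Hence
\begin{equation}\label{eq:avoid}
\abs{\ip{\vec w^\pi}{\vec s_{t'}}}\leq\frac3{4D}
\quad\text{for all }\vec w\in W\text{ and all active }t'\neq t.
\end{equation}
Assume \eqref{eq:avoid} from now on.

\paragraph{The certificate.}
If $\vec v(\vec p)=\vec 0$, then \eqref{eq:sharp} is trivial. Otherwise, put
$\hat{\vec v}=\vec v(\vec p)^\pi/\norm{\vec v(\vec p)}_2$ and choose $\vec w$ as
in \eqref{eq:witness}. By \eqref{eq:close},
\[
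1\geq\beta:=\ip{\vec w^\pi}{\vec s_t}
=\frac{\ip{\vec w^\pi}{\vec e'}}{\norm{\vec e'}_2}
\geq\frac{\gamma-\eps}{1+\eps}\geq\gamma-2\eps=\frac1D+\mu.
\]
Define
\[
\vec u=a\,\vec w^\pi+\eta\,\hat{\vec v},\qquad
a=\frac{1/D-\eta\ip{\hat{\vec v}}{\vec s_t}}{\beta}.
\]
Since $\eta\leq\mu/2$, we have $\abs a\leq(\beta-\mu/2)/\beta\leq1-\mu/2$.
Therefore:
\begin{itemize}
\item $\norm{\vec u}_2\leq\abs a+\eta\leq1$;
\item $\ip{\vec u}{\vec s_t}=1/D$, by the choice of $a$;
\item $\abs{\ip{\vec u}{\vec s_{t'}}}\leq3/(4D)+\eta\leq1/D$ for all active
$t'\neq t$, by \eqref{eq:avoid}.
\end{itemize}
So $\vec u$ is feasible. Using \eqref{eq:tip} and \eqref{eq:witness}, we conclude
that
\begin{align*}
N(\vec e_{T'}(\vec p))&\geq\ip{\vec u}{\vec e'}+\ip{\vec u}{\vec v(\vec p)^\pi}\\
&=\norm{\vec e'}_2/D+\eta\norm{\vec v(\vec p)}_2
\geq N(\vec e')+\eta\norm{\vec v(\vec p)}_2,
\end{align*}
which is \eqref{eq:sharp}. \qed

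\subsection{Proof of Corollary \ref{cor:untouched}}
For every $\vec p$, the vectors $\vec e_{T'}(\vec p)$ and
$\vec e_{T^\pi}(\vec p)$ differ by at most $h\sqrt n$ in Euclidean norm, and so
also in the norm $N$. For $\vec p$ as in the statement, \eqref{eq:sharp} thus
gives $\eta\norm{\vec v(\vec p)}_2\leq2h\sqrt n$. Under the additional
assumptions, $\vec v(\vec p)$ is an integer vector of length less than $1$, and
hence zero. So every parameter with different predictions has a strictly larger
error than $\vec p^*$. \qed

\subsection{Proof of Corollary \ref{cor:local}}
Apply Theorem~\ref{thm:main} to the linearization of the predictions at
$\vec p^*$. This is an affine model with the same $\vec e$, and its margin is
$\dist(\vec e,V)/\norm{\vec e}_2$. Since $N\leq\norm{\cdot}_2$, the original model
then satisfies
\[
N(\vec e_{T'}(\vec p^*+\vec q))\geq
N(\vec e_{T'}(\vec p^*))+\eta\norm{\vec M\vec q}_2-o(\norm{\vec q}_2).
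\]
The claim follows because $\vec M$ is injective. \qed

\subsection{Proof of Theorem \ref{thm:honest}}
We split each error vector as $\vec e_T(\vec p)=\vec z_0+\vec r$ with
$\vec r\perp\vec z_0$. If $f$ is affine, let $\vec z_0$ be the error vector of the
least squares fit. Otherwise, let $\vec z_0$ be $\vec e_T(\vec p)$ with its mean
subtracted. Because $f$ has an intercept, $\vec z_0$ is in both cases centered
and is itself an error vector.

Let $W$ be the set of all $\vec z_0/\norm{\vec z_0}_2$ with
$\vec z_0\neq\vec 0$. It has at most one element in the affine case, and lies in
$\Sigma$ otherwise. So it contains a $1/(4D)$-net of size at most
$\exp(\Lambda)$. For uniform $\pi$ and centered $\vec w$, the mean of
$\ip{\vec w^\pi}{\vec s_t}$ is zero. By \eqref{eq:tails}, \eqref{eq:count} and a
union bound over the net, with probability at least $1-2\exp(-14\Lambda)$,
\[
\abs{\ip{\vec w^\pi}{\vec s_t}}\leq1/(2D)
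\quad\text{for all }\vec w\in W\text{ and all active }t.
\]
We claim that on this event
\begin{equation}\label{eq:honest}
N(\vec z_0^\pi)=\norm{\vec z_0}_2,\qquad
N((\vec z_0+\vec r)^\pi)>\norm{\vec z_0}_2\quad\text{if }\vec r\neq\vec 0.
\end{equation}
This is clear if $\vec z_0=\vec 0$. Otherwise, let
$\vec w=\vec z_0/\norm{\vec z_0}_2$. Then $\vec w^\pi$ is feasible, which gives the
equality. For small $\alpha>0$, the unit vector
$(\cos\alpha)\vec w^\pi+(\sin\alpha)\vec r^\pi/\norm{\vec r}_2$ is feasible as
well. Its inner product with $(\vec z_0+\vec r)^\pi$ is
$\norm{\vec z_0}_2\cos\alpha+\norm{\vec r}_2\sin\alpha$, which exceeds
$\norm{\vec z_0}_2$ for small $\alpha$.

The Euclidean norm also satisfies \eqref{eq:honest}. So under either norm, the
optimal error vectors are exactly the shortest of the vectors $\vec z_0$. \qed

\subsection{Proof of Theorem \ref{thm:plausible}}
We may assume that $n$ is large. We have $\Lambda=n/(2^{13}\ln^8n)$ and
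$2Q\ln(\mathrm en/Q)=O(n\ln\ln n/\ln^9n)$, so \eqref{eq:parameters} holds.
Lemma~\ref{lem:complexity} gives $H(f,T)=O(\ln n)$, so (H1) holds.

(a) By Markov's inequality,
\begin{equation}\label{eq:overflow}
\Pr(\norm{\vec e}_\infty\geq B)\leq2n\exp(-B/A)=O(1/n).
\end{equation}
The tail assumption also gives $\mathbb Ee_i^2\leq2A^2$ and
$\mathbb Ee_i^4\leq24A^4$. By Chebyshev's inequality,
$\norm{\vec e}_2\leq2A\sqrt n$ with probability at least $1-6/n$.

Now condition on the inputs, and put $r=\theta^{3/2}/3$. For a fixed
$\vec b\in\R^n$, the events $\abs{e_i-b_i}>\theta$ are independent, and each has
probability at least $\theta$. By (F3), more than $\theta n/2$ of them occur,
except with probability $\exp(-\theta^2n/2)$. In that case,
\begin{equation}\label{eq:far}
\norm{\vec e-\vec b}_2>\sqrt{\theta^3n/2}>2r\sqrt n.
\end{equation}
Let $\Sigma_0\subseteq\Sigma$ be the set of unit vectors in the spaces
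$\spn\set{\vec 1,\vec v(\vec p)}$. It depends only on the inputs, and it has a
$1/(4D)$-net $Z$ of size $n^{O(1)}$. By a union bound, except with exponentially
small probability, \eqref{eq:far} holds for all $\vec b=jr\sqrt n\,\vec z_0$ with
$\vec z_0\in Z$ and integers $\abs j\leq2A/r$.

Assume this event, together with $\norm{\vec e}_\infty<B$ and
$\norm{\vec e}_2\leq2A\sqrt n$. Taking $j=0$ gives
$\norm{\vec e}_2>2r\sqrt n$, so (H2) holds. Next, the projection of $\vec e$ onto
$\spn\set{\vec 1,\vec v(\vec p)}$ has the form $\alpha\vec z$ with
$\vec z\in\Sigma_0$ and $\abs\alpha\leq\norm{\vec e}_2$. Replace $\vec z$ by its
nearest point in $Z$, and round $\alpha$ towards zero to a multiple of $r\sqrt n$.
Then \eqref{eq:far} yields
\[
\norm{\vec e-\alpha\vec z}_2\geq2r\sqrt n-r\sqrt n-\norm{\vec e}_2/(4D).
\]
Hence $\gamma\geq r/(2A)-1/(4D)$. Since $1/D$ and $K/Q$ tend to zero, (H3) holds,
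with $\eta=1/(4D)$. Lemma~\ref{lem:good} and Theorem~\ref{thm:main} now give (a).

(b) We have $\eta Q>2B\sqrt n$ for large $n$, so Corollary~\ref{cor:untouched}
applies. The list $T^\pi$ has the same records as $T$.

(c) Condition on a list $T$ with $\norm{\vec e}_\infty<B$, and let
$k_i=\lfloor e_i/h\rfloor$. The integer parts of $\vec c_t$ are a uniformly random
arrangement of $\vec k$. Its fractional parts are uniform on $[0,1)^n$ and
independent of that arrangement. Each arrangement equals $\vec k^\pi$ for the same
number of permutations. So $\pi$ is uniform over all permutations, and it is
independent of the fractional parts. Consequently, $T'$ is distributed as a uniform
shuffle of the records
\[
\big(\vec x_i,\ f(\vec x_i,\vec p^*)+h(k_i+\omega_i)\big),\qquad
\omega_i\text{ independent and uniform on }[0,1).
\]
Applied without the restriction on $\norm{\vec e}_\infty$, this rule produces $n$
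independent draws from a distribution $\mathcal F_h$. Its conditional density is
the average of $\psi_{\vec x}^2$ over each interval
$J=f(\vec x,\vec p^*)+h[k,k+1)$, $k\in\mathbb Z$. By \eqref{eq:overflow}, the law
of $T'$ is within $O(1/n)$ of $\mathcal F_h^n$ in total variation.

The square root $\bar\psi$ of this average lies between the infimum and the
supremum of $\psi_{\vec x}$ on $J$. So, at every point of $J$,
\[
(\psi_{\vec x}-\bar\psi)^2\leq\Big(\int_J\abs{\psi_{\vec x}'}\Big)^2
\leq h\int_J(\psi_{\vec x}')^2.
\]
Integrate over $J$, sum over the intervals, and average over $\vec x$. This shows
that the squared Hellinger distance
$\int(\sqrt{d\mathcal F}-\sqrt{d\mathcal F_h})^2$ is at most $h^2I/4$. That
quantity is subadditive over products, and its square root bounds the total
variation distance. So $\mathcal F_h^n$ is within
$h\sqrt{nI}/2=O(n^{-1/2}\ln^{11}n)$ of $\mathcal F^n$. \qed

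\subsection{Proof of Theorem \ref{thm:limits}}
(a) Scale $N$ as in \eqref{eq:distortion}, and let $\vec z_0$ be the error vector
of the least squares fit. Then
\[
\norm{\vec e}_2/D\leq N(\vec e)\leq N(\vec z_0)\leq\norm{\vec z_0}_2
=\gamma\norm{\vec e}_2.
\]

(b) There are finitely many orderings, so it suffices to treat one. Let
$\vec a\in\R^n$ collect the first coordinates of the inputs. The pair
$(\vec a,\vec e)$ has a density on $\R^{2n}$. By (F4), $N$ is almost surely
differentiable at $\vec e$. The gradient is nonzero, since
$\ip{\nabla N(\vec e)}{\vec e}=N(\vec e)$. Optimality in $p_1$ requires
$\ip{\nabla N(\vec e)}{\vec a}=0$, which confines $\vec a$ to a hyperplane
determined by $\vec e$. By Fubini's theorem, this has probability zero.

(c) Put $\rho=(1-\gamma_0)/3$ and $\delta=\rho/(2n)$, and fix a centered
$\vec a\in\set{-1,1}^n$. Let $G$ be the orthogonal projection of the unit ball of
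$N$ onto $\vec 1^\perp$. By (F4), applied in $\vec 1^\perp$, there is a centered
unit vector $\vec w$ with $\norm{\vec w-\vec a/\sqrt n}_2\leq\rho$ such that, for
every $\pi$, the functional $\ip{\vec w^\pi}{\cdot}$ has a unique maximizer
$\vec g_\pi$ on $G$.

Take a linear regression whose design matrix has as columns a basis of
$\vec w^\perp$ that includes $\vec 1$. Let $\vec p^*=\vec 0$, and let the label
vector $\vec e$ range over the cube $E=\vec a+[-\rho,\rho]^n$. Then
$\ip{\vec w}{\vec e}\geq(1-2\rho)\sqrt n$ and
$\norm{\vec e}_2\leq(1+\rho)\sqrt n$. So every such instance has
$\gamma\geq1-3\rho=\gamma_0$ and $1/2\leq\abs{e_i}\leq3/2$.

Suppose that $\vec p^*$ is a minimizer for some order $\pi$ and labels $\vec z$
with $\norm{\vec z-\vec e}_\infty\leq\delta$. Then $\ip{\vec w}{\vec z}>0$, and
$\vec z^\pi$ minimizes $N$ on the hyperplane through it orthogonal to
$\vec w^\pi$. By homogeneity, $\vec z^\pi/N(\vec z^\pi)$ maximizes
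$\ip{\vec w^\pi}{\cdot}$ on the unit ball of $N$. Its projection onto
$\vec 1^\perp$ is thus $\vec g_\pi$, and so
$\vec z^\pi\in\spn\set{\vec 1,\vec g_\pi}$.

Hence $\vec z$ lies in one of $n!$ fixed subspaces of dimension at most $2$, and
$\norm{\vec z}_\infty\leq2$. By (F1) for the maximum norm, $\vec e$ lies in one of
at most $n!\,(1+4/\delta)^2$ fixed cubes of side $4\delta$. The fraction of $E$
that they cover is at most
\[
n!\,\Big(1+\frac4\delta\Big)^2\Big(\frac{4\delta}{2\rho}\Big)^n
=\frac{n!}{n^n}\Big(1+\frac{8n}\rho\Big)^2,
\]
which is less than $1$ for large $n$. Any uncovered $\vec e$ proves the claim,
with $c=\rho/2$.

(d) Choose $\vec a,\vec b\in\set{-1,1}^n$ such that the four sign pairs
$(a_i,b_i)$ occur equally often. Take the model $p_0+p_1x$, the inputs $x_i=b_i$,
the labels $\vec y=\vec a+2\vec b$, and $\vec p^*=\vec 0$. The margin is
$1/\sqrt5$. Let $N$ be permutation-invariant, and scale it so that all centered
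sign vectors have norm $1$. Change the labels by a vector $\vec r$ with mean $\nu$
and $\norm{\vec r}_\infty=\delta<1/3$.

Averaging $\vec y+\vec r$ over the permutations that fix $\vec b$ gives
$\beta\vec b+\nu\vec 1$ with $\beta\geq2-\delta$. The vector
$\beta\vec b-\nu\vec 1$ is the negative of a rearrangement of this one, so it has
the same norm. Using convexity twice,
\[
N(\vec y+\vec r)\geq N(\beta\vec b+\nu\vec 1)\geq N(\beta\vec b)\geq2-\delta.
\]
On the other hand, the parameter $(\nu,2)$ has the error vector
$\vec a+(\vec r-\nu\vec 1)$. A vertex of the polytope
$[-1,1]^n\cap\vec 1^\perp$ has at least $n-1$ entries $\pm1$. Since $n$ is even,
the remaining entry is an odd integer, and so is $\pm1$ too. Thus $N\leq1$ on this
polytope, and $N(\vec r-\nu\vec 1)\leq2\delta$. The error of $(\nu,2)$ is therefore
at most $1+2\delta<2-\delta$, and $\vec p^*$ is not a minimizer. \qed

\end{document}
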